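# MMS: Near-Optimal Aggregation of Impure Clusters with Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-adjustment methods in active clustering merge $k$ initial clusters with the help of must-link and cannot-link queries. The available guarantee for such merges requires the clusters to be fairly pure. We ask how many queries it takes to find the best aggregation of arbitrary clusters, measured by normalized mutual information (NMI) with $K$ unknown classes. We propose Multiscale Must-link Sampling (MMS), which estimates the NMI of every aggregation simultaneously, to within $\varepsilon$, from $\widetilde O(kK/\varepsilon^2)$ queries. It assumes only that the classes have at least one bit of entropy. When $k$ and $K$ are polynomially related, we prove that this cost is optimal up to logarithmic factors, even for finding a single $\varepsilon$-optimal aggregation. We also prove that methods based on a few representatives per cluster cannot achieve this guarantee.

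## 1. Introduction

Active clustering improves a clustering by asking an oracle whether chosen pairs of samples belong to the same class. A successful approach is to over-cluster the data and then use the answers to merge whole clusters (Van Craenendonck et al., 2017; Deng et al., 2024). If the $k$ initial clusters are pure and there are $K$ classes, comparing one representative of each cluster with the classes found so far solves the problem in at most $kK$ queries.

Initial clusters are seldom pure. For their A3S method, Deng et al. (2024) give a sufficient condition for a merge not to lower NMI: the two clusters share a dominant class, both have purity at least $0.7$, and the current NMI is large enough. Clusters that fail their purity test are taken apart sample by sample. Yet good aggregations can exist without purity. Suppose $K$ equally large classes come in look-alike triples, and each cluster is an even mixture of one triple. Every cluster has purity $1/3$, but merging by triple gives an NMI that tends to $1$ with $K$.

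This raises our question: **how many pairwise queries does it take to find the best aggregation of clusters that need not be pure at all?**

One might expect impurity to be expensive, since the unknown is now a $k\times K$ contingency table. General entropy estimators for a table of this size need on the order of $kK/\log(kK)$ labeled samples (Valiant & Valiant, 2011; Wu & Yang, 2016). Each label costs up to $K$ queries, for a total of about $kK^2$. Alternatively, one can collect groups of must-linked samples, at $K$ queries per member. The standard analysis asks for groups of size about $k$ to control the bias, and for about $k$ groups to cover all aggregations, for a total of about $k^2K$.

We show that the extra polynomial factor is unnecessary. Our contributions are as follows.

- We introduce MMS, which collects many small must-linked groups and a few large ones. With $\widetilde O(kK/\varepsilon^2)$ queries it evaluates all aggregations to accuracy $\varepsilon$, whatever the sizes and purities of the clusters (Theorem 2.6).

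- The same answers evaluate splits along a given hierarchy. They also estimate the effect of every individual merge, with an error that scales with the size of that merge (Corollary 2.7).

- We prove a lower bound that matches in $k$, $K$ and $\varepsilon$ up to logarithms. We also show that accuracy of order $1/\log K$ requires inspecting $\Omega(\sqrt K)$ samples per cluster on average (Theorem 2.8).

## 2. Methodology

### 2.1. Notation and Definition

**Definition 2.1 (Query Model).** A set $X$ of $N$ samples has a hidden partition $C$ into at most $K$ classes and a known partition $\Omega$ into at most $k$ clusters. A query names two samples. The answer is *must-link* if they have the same class and *cannot-link* otherwise. Algorithms may be adaptive and randomized, and their cost is the expected number of queries.

We write $P(A)=|A|/N$ and regard a partition as a random variable, namely the part containing a uniform sample. Logarithms are natural unless marked. We use $\varphi(x)=x\log(1/x)$ and $\psi(x)=x\log(e/x)$, both zero at $x=0$. Note that $\psi$ is increasing on $[0,1]$.

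**Definition 2.2 (Best Aggregation).** The NMI of a clustering $T$ is
$$\nu(T)=\frac{2I(T;C)}{H(T)+H(C)}.$$
An *aggregation* is a clustering whose clusters are unions of clusters of $\Omega$. It is *$\varepsilon$-optimal* if its NMI is within $\varepsilon$ of the largest NMI of any aggregation.

To cover splitting as well, we allow more general candidates.

**Definition 2.3 (Dictionary).** A dictionary $\mathcal B$ is a family of $M$ subsets of $X$, chosen independently of the queries. Let $r(A)$ be the least number of members of $\mathcal B$ whose union is $A$, or $\infty$ if $A$ is not such a union. Let $\mathcal T(\mathcal B,k)$ be the set of clusterings $T$ with $\sum_{A\in T}r(A)\le k$. We put $\Lambda=\log(50M)$.

For $\mathcal B=\Omega$, these are exactly the aggregations. If $\mathcal B$ consists of the nodes of a binary hierarchy inside each initial cluster, then $M<2N$. In that case $\mathcal T(\mathcal B,k+j)$ contains every result of $j$ splits along the hierarchies followed by arbitrary merges.

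**Definition 2.4 (Linked Group).** To form a linked group of size $s$, draw a uniform sample as the pivot. Then draw uniform samples with replacement and compare each with the pivot, until $s-1$ must-links occur. The group is the ordered list of the pivot and these $s-1$ samples.

A group has class $c$ with probability $P(c)$. Given $c$, its members are independent and uniform in $c$. Its expected cost is therefore
$$\sum_c P(c)\,\frac{s-1}{P(c)}\le (s-1)K. \tag{1}$$

### 2.2. Theoretical Analysis

For $A\subseteq X$, put $G(A)=\sum_cP(c)\,\varphi(P(A\mid c))$. Then
$$I(T;C)=H(T)-\sum_{A\in T}G(A).$$
Since $H(T)$ is known, it remains to estimate the number $H(C)$ and the set function $G$.

Let $n\ge2$ be a power of two. For each $s=2,4,\dots,n$, form $n/s$ linked groups of size $s$, all independently. If a group $g$ has $a_1$ members of $A$ in its first half and $a_2$ in its second half, define
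$$D_g(A)=a_1\log\frac{2a_1}{a_1+a_2}+a_2\log\frac{2a_2}{a_1+a_2},\qquad \widehat G(A)=\frac1n\sum_g D_g(A), \tag{2}$$
where a term with $a_i=0$ is zero. Comparing a sample with its two halves is the antithetic construction of multilevel Monte Carlo (Giles, 2015; Goda et al., 2020). The expectations telescope, so $\widehat G$ has only the bias of the single largest group.

The key observation is that $D_g(A)$ has an exponential tail on a constant scale, regardless of $s$, $A$ and the class. A very large group thus has no more influence on $\widehat G(A)$ than a group of two. This lets us control exponentially many sets at once.

**Theorem 2.5 (Simultaneous Cluster Estimates).** *With probability at least $0.95$, every nonempty $A$ with $r(A)<\infty$ satisfies*
$$|\widehat G(A)-G(A)|\le 4\sqrt{\frac{\psi(P(A))\,r(A)\Lambda}{n}}+\frac{3r(A)\Lambda}{n}.$$

The proof is in Appendix A.1. The error depends on neither the number of classes nor their sizes.

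For $H(C)$ we use the waiting-time estimator of Montgomery-Smith & Schürmann (2014). Let $W_g$ be the number of comparisons made in forming a group $g$ of size two. Define
$$\widehat H=\frac2n\sum_{g:\,|g|=2}\ \sum_{j=1}^{W_g-1}\frac1j,\qquad 
\widehat\nu(T)=\frac{2\big(H(T)-\sum_{A\in T}\widehat G(A)\big)}{H(T)+\widehat H}, \tag{3}$$
with $\widehat\nu(T)=0$ if the denominator vanishes.

**Theorem 2.6 (Guarantee without Purity).** *Suppose $H(C)\ge h_0\ge\log2$ and $0<\varepsilon\le1$. Let $n$ be a power of two with*
$$n\ge\frac{1000\,(k\Lambda+16\log K)}{\varepsilon^2h_0}. \tag{4}$$
*The groups cost at most $Kn\log_2n$ queries in expectation. With probability at least $0.9$,*
$$|\widehat\nu(T)-\nu(T)|\le\varepsilon\qquad\text{for all }T\in\mathcal T(\mathcal B,k).$$
*In particular, for $\mathcal B=\Omega$, any aggregation that maximizes $\widehat\nu$ is then $2\varepsilon$-optimal.*

The proof is in Appendix A.2. The assumption $H(C)\ge\log 2$ holds whenever no class contains more than half of the samples. For aggregations, the cost is $\widetilde O(kK/\varepsilon^2)$ and does not depend on $N$. Taking medians over $O(\log(1/\delta))$ independent runs raises the success probability to $1-\delta$.

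Next we consider a single merge. Let $T'$ arise from an aggregation $T$ by merging its clusters $A$ and $B$. Put $\Delta h=H(T)-H(T')$ and $\Delta G=G(A)+G(B)-G(A\cup B)$. Since $I(T';C)=I(T;C)-\Delta h+\Delta G$, we have
$$\nu(T')-\nu(T)=\frac{\Gamma}{H(T')+H(C)},\qquad \Gamma=2\Delta G-(2-\nu(T))\,\Delta h .$$
The merge helps exactly when $\Gamma>0$. Let $\widehat\Gamma$ be the same expression computed from $\widehat G$ and $\widehat\nu$.

**Corollary 2.7 (Merge Test).** *Let $\mathcal B=\Omega$, $H(C)\ge\log 2$ and $0<\varepsilon\le1$. There is an $n=O\big((k\log^2(2k)+\log K)/\varepsilon^2\big)$ such that, with probability at least $0.9$, every merge in every aggregation satisfies*
$$|\widehat\Gamma-\Gamma|\le\varepsilon\Big(P(A\cup B)+\frac{r(A\cup B)}{k}\Big).$$

The proof is in Appendix A.3. On this event, any merge whose estimated margin $\widehat\Gamma$ exceeds the right-hand side increases NMI. This holds even when the merges are proposed after seeing the answers.

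Finally, we show that the query cost is nearly optimal.

**Theorem 2.8 (Lower Bounds).** *For every integer $\gamma\ge1$ there are $c_0>0$ and $K_0$ with the following property. Let $K\ge K_0$, $K^{1/\gamma}\le k\le K^\gamma$ and $0<\varepsilon\le c_0$. Call an instance of Definition 2.1 admissible if $H(C)\ge c_0\log K$. Suppose an algorithm returns an $\varepsilon$-optimal aggregation with probability at least $2/3$ on every admissible instance.*

*(i) On some admissible instance, its expected number of queries is at least*
$$c_0\,kK\,\max\Big\{1,\ \frac1{\varepsilon^2\log^2K}\Big\}.$$

*(ii) If $\varepsilon\le c_0/\log K$, then on some admissible instance its queries involve at least $c_0k\sqrt K$ distinct samples in expectation.*

The proof is in Appendices A.4 and A.5. These are worst-case bounds, in which $N$ may be large and the features reveal nothing beyond $\Omega$.

On admissible instances, Theorem 2.6 uses $O(kK\varepsilon^{-2}\log(k/\varepsilon))$ queries. The query complexity of the best aggregation is therefore $\widetilde\Theta(kK/\varepsilon^2)$, and for fixed small $\varepsilon$ the gap is one logarithm.

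Part (ii) separates MMS from representative-based methods. At $\varepsilon=c_0/\log K$, a polylogarithmic number of representatives per cluster does not suffice. A method that spends $\Theta(K)$ queries to classify each sample it inspects needs $\Omega(kK^{3/2})$ queries, whereas MMS uses $O(kK\log^3K)$.

### 2.3. Multiscale Must-link Sampling

MMS has a querying stage and a search stage. Only the first uses the oracle.

> **Algorithm 1: Multiscale Must-link Sampling**
>
> **Input:** samples $X$, dictionary $\mathcal B$, bounds $k,K,h_0$, accuracy $\varepsilon$.
>
> 1. Let $n$ be the least power of two satisfying (4).
> 2. For $s=2,4,\dots,n$, form $n/s$ linked groups of size $s$. Record the waiting times for $s=2$.
> 3. Define $\widehat G$ and $\widehat\nu$ by (2) and (3).
> 4. Return a maximizer of $\widehat\nu$ over $\mathcal T(\mathcal B,k)$.

**Complexity Analysis.** The groups contain $n\log_2n$ samples in total. Given the cluster sizes and memberships, one evaluation of $\widehat\nu$ takes $O(k+n\log n)$ arithmetic operations. We do not claim that Step 4 takes polynomial time in general. Any search heuristic can replace it, and will see the true objective to within $\varepsilon$ without further queries.

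**Application to Hierarchies.** Suppose the candidates are the cuts of a given binary hierarchy into at most $k$ clusters. The test $\widehat\nu(T)\ge y$ reads
$$\sum_{A\in T}\big[(2-y)\varphi(P(A))-2\widehat G(A)\big]\ge y\widehat H .$$
The left-hand side is additive over clusters, so dynamic programming on the tree maximizes it. Bisection on $y$ then finds a cut within $O(\varepsilon)$ of the best NMI in polynomial time.

## 3. Related Work

**Cluster Adjustment and Query Complexity.** COBRA (Van Craenendonck et al., 2017) merges clusters by querying their representatives. A3S (Deng et al., 2024) adds a purity test and the NMI analysis that prompted our question. Awasthi et al. (2017) study local edits driven by split and merge requests under a stability assumption. Mazumdar & Saha (2017) and Teo et al. (2026) bound the number of noisy pairwise queries needed to recover the true partition. Our target is instead the best clustering in a family that need not contain the truth. Our lower bounds use the familiar argument, found for example in Mazumdar & Saha, that a rarely queried object can be altered unnoticed.

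**Estimating Information.** Nayak et al. (2022) estimate the NMI of a given clustering from few annotations, including pairwise ones, and evaluate their method empirically. The closest technical precedent is Goda et al. (2020). They apply antithetic multilevel Monte Carlo to an expected information gain and bound the mean square error for that one quantity, assuming that likelihoods can be evaluated. The telescoping construction comes from this literature, and the estimator $\widehat H$ is due to Montgomery-Smith & Schürmann (2014). We add the distribution-free bound over all unions of clusters and the matching query lower bound.

**Information Bottleneck.** Maximizing $I(T;C)-\lambda H(T)$ over aggregations is the deterministic information bottleneck of Strouse & Schwab (2017). Scoring a merge by the information it loses goes back to Slonim & Tishby (1999). Both works take the joint distribution as given. Shamir et al. (2010) prove generalization bounds for the bottleneck from labeled samples. We know of no earlier tight bound for this kind of optimization from pairwise queries.

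## 4. Conclusion

The best aggregation of $k$ arbitrary clusters can be found to within $\varepsilon$ in NMI from $\widetilde O(kK/\varepsilon^2)$ pairwise queries. This is optimal up to logarithms when $k$ and $K$ are polynomially related. Our results are theoretical: they assume a noiseless oracle, and the constants are not tuned for practice. It remains open to close the logarithmic gap and to use informative features to reduce the cost of $K$ queries per must-link.

## A. Proofs

### A.1. Proof of Theorem 2.5

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10, applied to both signs). If independent variables $Y_i$ satisfy $\sum_i\mathbb E|Y_i|^j\le\frac{j!}2\,v\,b^{j-2}$ for all integers $j\ge2$, then for every $u>0$,
$$\Pr\Big[\Big|\sum_i(Y_i-\mathbb EY_i)\Big|>\sqrt{2vu}+bu\Big]\le2e^{-u}.$$
Fix a nonempty set $A$, and write $p=P(A)$ and $p_c=P(A\mid c)$.

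**Bias.** Let $G_s=\sum_cP(c)\,\mathbb E\,\varphi(\mathrm{Bin}(s,p_c)/s)$, so that $G_1=0$. For a group of size $s$, direct expansion gives
$$\frac{D_g(A)}s=\varphi\Big(\frac{a_1+a_2}s\Big)-\frac12\varphi\Big(\frac{2a_1}s\Big)-\frac12\varphi\Big(\frac{2a_2}s\Big).$$
This is nonnegative by concavity, and its mean is $G_s-G_{s/2}$. There are $n/s$ groups of size $s$, so $\mathbb E\widehat G(A)=G_n$.

For $p_c>0$ and $\widehat p=\mathrm{Bin}(n,p_c)/n$, concavity and $\log x\le x-1$ give
$$0\le\varphi(p_c)-\mathbb E\varphi(\widehat p)=\mathbb E\Big[\widehat p\log\frac{\widehat p}{p_c}\Big]\le\frac{\operatorname{Var}\widehat p}{p_c}\le\frac1n.$$
Classes with $p_c=0$ contribute nothing. Hence $|\mathbb E\widehat G(A)-G(A)|\le1/n$.

**Moments of One Group.** When $a_1+a_2>0$, the inequality $\log x\le x-1$ also gives
$$D_g(A)\le\frac{(a_1-a_2)^2}{a_1+a_2}.$$
Pair the $i$-th member of the first half with the $i$-th member of the second half. Let $t$ be the number of pairs with exactly one member in $A$. Then $t\le a_1+a_2$, and $D_g(A)=0$ if $t=0$.

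Given the class and the set of these $t$ pairs, $a_1-a_2$ is a sum of $t$ independent uniform signs. Its $2j$-th moment is at most the Gaussian moment $(2j-1)!!\,t^j$, and $(2j-1)!!\le2^{j-1}j!$. Each member is marginally uniform on $X$, so $\Pr[t>0]\le\min\{1,sp\}$. Therefore
$$\mathbb E\,D_g(A)^j\le2^{j-1}j!\,\min\{1,sp\}=\frac{j!}2\cdot4\min\{1,sp\}\cdot2^{j-2}.$$

**Combining the Groups.** Splitting the sum at $s=1/p$, we get
$$\sum_{s=2,4,\dots,n}\frac ns\cdot4\min\{1,sp\}\le4n\big(p\log_2(1/p)+2p\big)\le8n\psi(p).$$
Apply Bernstein's inequality with $v=8n\psi(p)$ and $b=2$, and add the bias. With probability at least $1-2e^{-u}$,
$$|\widehat G(A)-G(A)|\le4\sqrt{\psi(p)u/n}+(2u+1)/n.$$
Take $u=r(A)\Lambda\ge1$. At most $\binom Mr$ sets have $r(A)=r$, so the total failure probability is at most
$$2\sum_{r\ge1}\binom Mr(50M)^{-r}\le2(e^{1/50}-1)<0.05.\qquad\blacksquare$$

### A.2. Proof of Theorem 2.6

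The query bound follows from (1), because each of the $\log_2n$ group sizes costs at most $Kn$.

**Class Entropy.** Consider a group of size two whose class has mass $p$. Its waiting time $W$ is geometric with parameter $p$. The variable $Y=\sum_{j<W}1/j$ has conditional mean $\sum_{j\ge1}(1-p)^j/j=\log(1/p)$, so $\mathbb EY=H(C)$.

We have $0\le Y\le1+\log W\le\log(1/p)+pW$ and $\mathbb E[(pW)^2\mid p]\le2$. Thus
$$\mathbb EY^2\le2\sum_cP(c)\log^2\frac1{P(c)}+4.$$
Classes of mass at least $K^{-2}$ contribute at most $2H(C)\log K$ to the sum. Each other class contributes at most $3/K$, since $\sqrt x\log^2(1/x)\le16/e^2<3$ on $(0,1]$. As $\log K\ge H(C)\ge\log2$,
$$\mathbb EY^2\le4H(C)\log K+10\le25H(C)\log K.$$
The estimate $\widehat H$ averages $n/2$ independent copies of $Y$. By Chebyshev's inequality and (4),
$$\Pr\big[|\widehat H-H(C)|>\varepsilon H(C)/4\big]\le\frac{800\log K}{n\varepsilon^2H(C)}\le0.05.$$

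**All Clusterings.** With probability at least $0.9$, both $|\widehat H-H(C)|\le\varepsilon H(C)/4$ and the conclusion of Theorem 2.5 hold. Assume this, fix $T\in\mathcal T(\mathcal B,k)$, and put $S=H(T)+H(C)$. Then
$$\sum_{A\in T}\psi(P(A))=H(T)+1\le1.5\,S,\qquad \sum_{A\in T}\frac{r(A)\Lambda}n\le\frac{\varepsilon^2S}{1000}.$$
By the Cauchy–Schwarz inequality,
$$\sum_{A\in T}|\widehat G(A)-G(A)|\le4\sqrt{0.0015}\,\varepsilon S+0.003\,\varepsilon^2S\le0.16\,\varepsilon S.$$
The denominator of $\widehat\nu(T)$ differs from $S$ by at most $\varepsilon S/4$. Since $0\le\nu(T)\le1$,
$$|\widehat\nu(T)-\nu(T)|\le\frac{0.32\,\varepsilon S+0.25\,\varepsilon S}{0.75\,S}\le\varepsilon.\qquad\blacksquare$$

### A.3. Proof of Corollary 2.7

Write $p=P(A\cup B)$, $r=r(A\cup B)$, $x=p+r/k$ and $L=\log(50k)\ge\Lambda$. Then $r\le kx$ and $\psi(p)\le\psi(\max\{p,1/k\})\le xL$. Applying Theorem 2.5 to $A$, $B$ and $A\cup B$ bounds the error in $\Delta G$ by
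$$x\big(12L\sqrt{k/n}+9kL/n\big).$$
This is at most $\varepsilon x/4$ when $n$ is a large enough multiple of $kL^2/\varepsilon^2$.

Choose $n$ to also satisfy (4) with accuracy $\varepsilon/2$ and $h_0=\log2$. On the event used in Appendix A.2, and because $0\le\Delta h\le p\log2\le x$,
$$|\widehat\Gamma-\Gamma|\le\varepsilon x/2+(\varepsilon/2)\Delta h\le\varepsilon x.\qquad\blacksquare$$

### A.4. Proof of Theorem 2.8: The Bound $\Omega(kK)$

Here and in Appendix A.5, constants may depend on $\gamma$, and $K$ is large. We write $Q$ for the number of queries. We may assume that the algorithm never repeats a query or compares a sample with itself.

**The Instance.** Let $m=\lfloor\sqrt{\min\{k,K\}}\rfloor$ and $\ell=\lfloor K/(m+1)\rfloor$. Then $\log m=\Omega(\log K)$ and $m\ell\ge K/2$. Take $k$ clusters of $\ell$ samples each. Independently for each cluster $i$, choose a uniform color $\theta_i\in[m]$ and a uniform bijection $\xi$ from its samples to $[\ell]$. A sample $x$ of cluster $i$ has class $(\theta_i,\xi_x)$. The instance is admissible, since $H(C)\ge\log\ell\ge\frac13\log K$.

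Let $\Theta$ be the aggregation by color. Since $k/m\ge m$, the Chernoff bound shows that with probability $1-o(1)$ every color is used between $k/(2m)$ and $2k/m$ times. On this event, $y:=\nu(\Theta)\ge\log(m/2)/\log K=\Omega(1)$.

**A Good Output Predicts Colors.** Every aggregation $T$ has $I(T;C)=I(T;\Theta)$. It follows that
$$2I(T;C)-y\big(H(T)+H(C)\big)=-(2-y)H(\Theta\mid T)-yH(T\mid\Theta).$$
If $T$ is $\varepsilon$-optimal, the left-hand side is at least $-\varepsilon\log(kK)$. On the event above, and for $c_0$ small enough, this gives
$$H(\Theta\mid T)+H(T\mid\Theta)\le0.01\log m. \tag{5}$$

Let $r_i$ be the number of initial clusters in the part of $T$ containing cluster $i$. Let $k_i$ be the number with color $\theta_i$, and let $t_i$ be the number with both properties. The left-hand side of (5) is the average over $i$ of $\log(r_i/t_i)+\log(k_i/t_i)$, and both terms are nonnegative. By Markov's inequality, at least $90\%$ of the indices satisfy $t_i\ge m^{-0.1}r_i$ and $t_i\ge m^{-0.1}k_i\ge2$.

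Define $L_i$ as the set of colors carried by at least $m^{-0.1}r_i/2$ of the *other* initial clusters in that part. It depends only on $T$ and $(\theta_j)_{j\ne i}$, and it has at most $2m^{0.1}$ elements. For the indices just described, $\theta_i\in L_i$, because $t_i-1\ge t_i/2$. Hence
$$\frac1k\sum_i\Pr[\theta_i\in L_i]\ge0.9\,(2/3-o(1))\ge0.55. \tag{6}$$

**Prediction Needs Queries.** Fix $i$. Let $Q_i$ count the queries involving cluster $i$, and put $q=\lfloor m\ell/4\rfloor$. Consider a second run, with the same internal randomness, on the admissible instance in which cluster $i$ has the new color $m+1$.

In the second run, all queries involving cluster $i$ return cannot-link. That run is therefore independent of $\theta_i$ and of the bijection on cluster $i$. Its list contains $\theta_i$ with probability at most $2m^{-0.9}$. Each of its first $q$ queries involving cluster $i$ is a must-link in the true instance with probability at most $1/(m\ell)$. If none of them is, and $Q_i\le q$, the two runs coincide. Thus
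$$\Pr[\theta_i\in L_i]\le2m^{-0.9}+\frac14+\frac{\mathbb EQ_i}q.$$
With (6) and $\sum_iQ_i\le2Q$, this gives $\mathbb EQ\ge kq/8=\Omega(kK)$. $\blacksquare$

### A.5. Proof of Theorem 2.8: Small $\varepsilon$

Let $\varepsilon\le c_1/\log K$ for a sufficiently small constant $c_1$. We prove a bound of $\Omega(kK/(\varepsilon\log K)^2)$ queries, together with part (ii). For larger $\varepsilon$, Appendix A.4 already gives part (i) after decreasing $c_0$.

The instance consists of many gadgets, each containing one nearly tied merge decision. A good aggregation must resolve most of the ties, and each piece of evidence about a tie costs $\Omega(K)$ queries.

**Parameters.** Put $d=2\gamma$, $b=\lfloor(k/3)^{1/d}\rfloor$, $m=b^d$ and $\ell=\lfloor K/4\rfloor$. Then $k/4\le m\le k/3$ and $b\le\sqrt K$. The ratio $\rho=\log\ell/\log b$ satisfies $1\le\rho=O(1)$. By the intermediate value theorem, there is $\beta\in(0,1)$ with
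$$\beta=\frac{2(1-\beta)}{d+1-\beta+\beta\rho}. \tag{7}$$
The denominator lies between $d+1$ and $d+\rho$, so
$$\frac\beta2\le\frac{1-\beta}{d+1},\qquad\frac1{d+\rho}\le\beta\le\frac12. \tag{8}$$
Set $\eta=25\varepsilon\log(kK)/\beta$. By the choice of $c_1$, we can make $\eta$ smaller than any given constant.

**The Instance.** Each $j\in[b]^d$ indexes a gadget with three clusters $u_j,v_j,w_j$, of sizes $2N_0,N_0,2N_0$. Independently for each gadget, choose a uniform sign $\sigma_j$ and a uniformly random function $f_j:[\ell]\to\{0,1\}$.

Each sample $x$ of gadget $j$ independently receives a bit $Z_x$. This bit is $0$ in $u_j$, is $1$ in $w_j$, and has mean $1/2+\sigma_j\eta$ in $v_j$. Using further independent randomness, the sample receives its class:

- With probability $1-\beta$, it has the *foreground* class $(i,j_i)$, where $i$ is uniform in $[d]$.
- With probability $\beta$, it has the *background* class $(\xi_x,\ Z_x\oplus f_j(\xi_x))$, where $\xi_x$ is uniform in $[\ell]$.

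The two kinds of classes are distinct. There are at most $db+2\ell\le K$ classes in total.

For fixed $\sigma$ and $f$, we compute entropies from the expected contingency table. To justify this, let $N_0\to\infty$ with all other parameters fixed. By Hoeffding's inequality and continuity, outside an event of probability exponentially small in $N_0$, every aggregation has an actual NMI within $\varepsilon/2$ of the computed value. Outside such an event the instance is also admissible, because the computed $H(C)$ is at least $\beta\log\ell$. Since $Q\le N^2$, the exceptional event contributes $o(1)$ to all expected costs.

**Step 1: A Reference Aggregation.** Let $J$ be the partition into gadgets. Let $T_\sigma$ merge $v_j$ with $w_j$ if $\sigma_j=1$, and with $u_j$ otherwise, making no other merges. Write $H_2$ for the binary entropy function. Every aggregation $T$ that refines $J$ satisfies
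$$H(C\mid T)=H_2(\beta)+(1-\beta)\log d+\beta\log\ell+\beta H(Z\mid T). \tag{9}$$
Also, $H(C)=(1-\beta)\log b+\beta\log\ell+O(1)$ and $H(T_\sigma)=d\log b+O(1)$. By (7),
$$\lambda:=\nu(T_\sigma)/2=\beta/2+O(1/\log K),$$
uniformly in $\sigma$, $f$ and $\eta$.

Define $\Psi(T)=I(T;C)-\lambda(H(T)+H(C))$, so that $\Psi(T_\sigma)=0$. With probability at least $0.66$, the output $T$ has computed NMI at least $2\lambda-2\varepsilon$, and then
$$\Psi(T)\ge-\varepsilon\log(kK). \tag{10}$$

**Step 2: Merges across Gadgets Do Not Help.** Fix an aggregation $T$, and let $T'$ be the common refinement of $T$ and $J$. The class reveals whether the sample is foreground and, if so, the index $i$. These choices are independent of the cluster. By subadditivity of entropy,
$$I(J;C\mid T)\ge\frac{1-\beta}d\sum_{i=1}^dH(J_i\mid T)\ge\frac{1-\beta}dH(J\mid T).$$
By (8), $\lambda\le(1-\beta)/d$ for large $K$. Hence
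$$\Psi(T')-\Psi(T)=I(J;C\mid T)-\lambda H(J\mid T)\ge0. \tag{11}$$

**Step 3: A Good Output Reveals Most Signs.** Put $\mu=\lambda/\beta=1/2+o(1)$. For a partition $\pi$ of a single gadget, define $\Phi(\pi)=H(Z\mid\pi)+\mu H(\pi)$, with entropies taken inside that gadget. By (9), $\Psi(T')$ equals a constant minus $\beta$ times the average of $\Phi$ over the gadgets. At $\mu=1/2$ and $\eta=0$, the five partitions have the following values.

| Partition $\pi$ | $\Phi(\pi)$ | Rounded |
|---|---|---|
| $\{uv,w\}$ or $\{u,vw\}$ | $\frac35H_2(\frac16)+\frac12H_2(\frac25)$ | $0.607$ |
| $\{u,v,w\}$ | $\frac15\log2+\varphi(\frac25)+\frac12\varphi(\frac15)$ | $0.666$ |
| $\{uvw\}$ | $\log2$ | $0.693$ |
| $\{uw,v\}$ | $\log2+\frac12H_2(\frac15)$ | $0.943$ |

By continuity, for large $K$ and small $\eta\le1/8$, each of the last three rows exceeds the choice made by $T_\sigma$ by at least $0.05\ge0.4\eta$. Attaching $v$ to the wrong side exceeds it by
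$$\tfrac35\big[H_2(\tfrac16+\tfrac\eta3)-H_2(\tfrac16-\tfrac\eta3)\big]\ge0.4\,\eta\,H_2'(\tfrac14)\ge0.4\,\eta.$$
If $T'$ differs from $T_\sigma$ on a fraction $\alpha$ of the gadgets, then $\Psi(T')\le-0.4\beta\eta\alpha$. Together with (10), (11) and the definition of $\eta$, this gives $\alpha\le0.1$.

Guess $\widehat\sigma_j=1$ if the output puts $v_j$ and $w_j$ together, and $\widehat\sigma_j=-1$ otherwise. We obtain
$$\frac1m\sum_j\Pr[\widehat\sigma_j=\sigma_j]\ge0.66\cdot0.9>0.58. \tag{12}$$

**Step 4: Queries Expose Few Bits.** Call a query a *collision* if both samples are background and have the same $\xi$. A sample is *exposed* once it takes part in a collision. All other queries can be answered without reading any bit $Z_x$. Let $R$ be the number of exposed samples. We claim that
$$\mathbb ER\le4\,\mathbb EQ/\ell. \tag{13}$$

Fix a sample $x$ and all randomness except $\xi_x$, and suppose that $x$ is background. Run the algorithm with every query involving $x$ answered cannot-link. Let $z_1,\dots,z_t$ be the distinct $\xi$-values of the background samples compared with $x$, in order of first appearance. The true run follows this run up to the first collision involving $x$. Thus $x$ is exposed with probability $t/\ell$.

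The query that introduces $z_i$ is asked in the true run whenever $\xi_x\notin\{z_1,\dots,z_{i-1}\}$. Since $t\le\ell$, the expected number of queries involving $x$ is at least
$$\sum_{i=1}^t\Big(1-\frac{i-1}\ell\Big)\ge\frac t2=\frac\ell2\Pr[x\text{ is exposed}].$$
Averaging over the fixed randomness and summing over $x$ proves (13), because each query involves two samples.

**Step 5: Many Bits Must Be Exposed.** Let $R_j$ count the exposed samples of $v_j$. Consider the record consisting of the exposed bits and all randomness other than $\sigma$ and $Z$. It determines the output. Flipping $\sigma_j$ changes only the conditional law of each newly exposed bit of $v_j$, and
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12\pm\eta)\,\big\|\,\mathrm{Ber}(\tfrac12\mp\eta)\big)=2\eta\log\frac{1+2\eta}{1-2\eta}\le16\eta^2.$$
By the chain rule, the divergence between the laws of the record before and after the flip is at most $16\eta^2\,\mathbb E[R_j\mid\sigma]$. Pinsker's and Jensen's inequalities give
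$$\Pr[\widehat\sigma_j=\sigma_j]\le\tfrac12+\eta\sqrt{2\,\mathbb ER_j}.$$
Averaging over $j$ and using (12), we get $\mathbb ER\ge0.0032\,m/\eta^2$. By (13),
$$\mathbb EQ\ge0.0008\,\frac{m\ell}{\eta^2}=\Omega\Big(\frac{kK}{\varepsilon^2\log^2K}\Big).$$
Some admissible instance attains this order, which proves part (i).

**Step 6: Many Samples Must Be Inspected.** For part (ii), tell the algorithm the class of every sample that appears in a query. Let $V_j$ count these samples in gadget $j$.

When a background sample has a value $\xi_x$ that is new to its gadget, $f_j(\xi_x)$ is a fresh fair bit. Its class then carries no information about $Z_x$. The runs with $\sigma_j=1$ and $\sigma_j=-1$ can therefore be coupled to agree until a $\xi$-value repeats within gadget $j$.

Among the first $q=\lfloor\sqrt\ell/4\rfloor$ inspected samples of that gadget, a repeat has probability at most $q^2/(2\ell)\le1/32$. Hence
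$$\Pr[\widehat\sigma_j=\sigma_j]\le\frac12+\frac1{32}+\frac{\mathbb EV_j}q.$$
By (12), $\sum_j\mathbb EV_j\ge0.04\,mq=\Omega(k\sqrt K)$. This proves part (ii) and completes the proof of Theorem 2.8. $\blacksquare$
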